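# DISENTANGLED FEATURE IMPORTANCE ESCAPES THE CURSE OF DIMENSIONALITY, CONDITIONAL IMPORTANCE DOES NOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flow-Disentangled Feature Importance (FDFI) scores features through the flow-matching map between a Gaussian and the feature distribution. It is applied to thousands of features, but its guarantees assume that a $d$-dimensional velocity field can be learned faster than $n^{-1/4}$. We ask whether the scores can be learned in high dimension when the true velocity field and the regression function are merely Lipschitz. We show that they can. A linear differential equation built from moments of order at most $2k$ recovers the action of the flow map on every Lipschitz function with error $\widetilde O(k^{-1/2})$, in every dimension. As a result, the square roots of all latent scores can be estimated to accuracy $\varepsilon$ with $d^{\widetilde O(1/\varepsilon^2)}$ samples and time, and this exponent is optimal up to logarithms. The scores of the original features, which involve the Jacobian of the flow, need $d^{\widetilde O(1/\varepsilon^6)}$. On the same class, leave-one-covariate-out and conditional permutation importance require $e^{\Omega(\sqrt d)}$ samples for constant accuracy, even when the response is known to equal the first feature.

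## 1 INTRODUCTION

Leave-One-Covariate-Out (LOCO; Lei et al., 2018) and Conditional Permutation Importance (CPI; Strobl et al., 2008) measure what a feature adds to all the others. They can vanish when features share a signal (Verdinelli & Wasserman, 2024). Disentangled importance instead scores independent latent coordinates and passes the scores back to the features (Du et al., 2025). Chen, Guo & Du (2026) obtain these coordinates by flow matching, and report good performance with $632$ observations of $2000$ genes.

Their theory does not reach this regime, because it assumes a fast estimator of the whole velocity field. Indeed, disentangling seems to make the statistical problem harder. CPI needs one univariate conditional law per feature, whereas FDFI needs a nonlinear map on $\mathbb R^d$ and its derivative.

We prove that the comparison goes the other way. Under a Lipschitz condition on the velocity field, with no sparsity or low intrinsic dimension, the sample complexities for fixed small $\varepsilon$ and large $d$ are as follows.

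| Target | Sufficient | Necessary |
|---|---|---|
| Latent FDFI (square-root scale) | $d^{\widetilde O(1/\varepsilon^2)}$ | $d^{\Omega(1/\varepsilon^2)}$ |
| FDFI of the original features | $d^{\widetilde O(1/\varepsilon^6)}$ | $d^{\Omega(1/\varepsilon)}$ |
| LOCO and CPI | | $e^{\Omega(\sqrt d)}$ |

Conditioning on $d-1$ exact values can pool many faint, rapidly oscillating dependencies into a strong one. The flow accounts for such dependencies by moving points very little, so FDFI is nearly determined by low-order moments.

### 1.1 SUMMARY OF CONTRIBUTIONS

**A moment hierarchy for the flow map.** We construct finite-dimensional approximations to the operation of composing with the flow map. They extend the symmetric whitening of Genizi (1993) to higher degree. Their error is at most $C(\log k)^{3/2}/\sqrt k$, independently of the dimension and of the smallest eigenvalue of the feature covariance (Theorem 3.1).

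**Polynomial estimation with a nearly optimal exponent.** Substituting sample moments estimates all latent and original-feature scores simultaneously, without fitting a velocity field (Theorem 3.2). For the latent scores we give a lower bound that matches up to logarithms in the exponent (Theorem 4.1).

**A separation from conditional importance.** On the same class, no estimator of LOCO or CPI is uniformly consistent with $e^{\sqrt d/20}$ samples (Theorem 4.2).

### 1.2 RELATED WORK

**Estimating flows and disentangled scores.** Du et al. (2025) and Chen et al. (2026) give asymptotic inference under assumed nuisance rates. Mena et al. (2025) estimate rectified flow maps in fixed dimension under smoothness assumptions. Yakovlev (2026) avoids the curse of dimensionality for flow maps by assuming low-dimensional structure. Chewi et al. (2025, 2026) study stability of the map under changes of the target. We are not aware of an earlier polynomial sample bound for the map, or for FDFI, under a Lipschitz velocity condition alone.

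**Polynomial approximation in high dimension.** Bizeul & Klartag (2025) show that Lipschitz regression has squared risk of order $\log d/\log n$ under Gaussian and certain other log-concave designs. Theorem 4.1 is an analogue of their lower bound for a single importance score. They also announced Gaussian-rate polynomial approximation for strongly log-concave measures; see [A] and [B, Appendix H]. That argument combines the monotonicity formula of Klartag & Putterman (2023) with large-noise asymptotics. Lemma A.2 is the same argument in our setting, and we do not claim it as new. These results approximate functions under one measure. Our task is to recover the transport, which requires controlling the error accumulated along a path of measures.

**Other tools.** Galerkin approximation of transport operators from data is established in Koopman analysis (Williams et al., 2015). Our smoothing step adapts the commutator method of DiPerna & Lions (1989), in the semigroup form of Ambrosio & Trevisan (2014). Hiding dependence at fine scales follows Shah & Peters (2020). We do so within a Lipschitz class, using min-wise hashing (Broder, 1997).

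## 2 PRELIMINARIES

### 2.1 FLOW MATCHING AND THE MODEL CLASS

Let $X\sim\mu$ on $\mathbb R^d$, $d\ge2$, and let $G\sim\gamma=\mathcal N_d(0,I)$ be independent of $(X,Y)$. Flow matching (Lipman et al., 2023; Liu et al., 2023) uses

$$U_t=(1-t)G+tX,\qquad v_t(u)=\mathbb E[X-G\mid U_t=u].\tag{1}$$

Let $\partial_t\Psi_t=v_t(\Psi_t)$ with $\Psi_0=\mathrm{id}$, and put $S=\lim_{t\uparrow1}\Psi_t$. Then $S$ sends $\gamma$ to $\mu$. The disentangling map of Chen et al. (2026) is its inverse. The matrix $\nabla v_t$ is symmetric.

Fix $K\ge2$, and write $\kappa=K+1$ and $L=e^{\pi\kappa/2}$. Unless stated otherwise, constants $C$ depend only on $K$.

**Assumption A1** (One-sided Lipschitz velocity). *We have $\mathbb EX=0$, $\mathbb E|X|^2<\infty$, and $\nabla v_t(u)\preceq KI$ for all $t\in(0,1)$ and $u\in\mathbb R^d$.*

**Assumption A2** (Lipschitz velocity). *Assumption A1 holds, and also $\nabla v_t(u)\succeq-KI$.*

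**Assumption A3** (Response). *The function $f(x)=\mathbb E[Y\mid X=x]$ is $1$-Lipschitz, $|f(0)|\le1$, and $\mathbb V(Y\mid X)\le1$.*

Let $\mathcal P_1$ be the class of laws of $(X,Y)$ satisfying A1 and A3. Let $\mathcal P_2\subset\mathcal P_1$ be the class satisfying A2 and A3. Under A1, the map $S$ exists and is $L$-Lipschitz (Lemma A.1).

Assumption A2 places on the true velocity the Lipschitz condition that Chen et al. place on its estimate. Examples follow from the identity $\nabla v_t=t(1-t)^{-3}\mathrm{Cov}(X\mid U_t)-(1-t)^{-1}I$ and the Brascamp–Lieb and Cramér–Rao inequalities. After centring:

- A density $e^{-V}$ with $\nabla^2V\succeq\alpha I$ satisfies A1 when $K\ge1+\frac1{2\sqrt\alpha}$. Convex constraints and arbitrarily strong collinearity are allowed.
- If also $\nabla^2V\preceq\beta I$ on $\mathbb R^d$ and $K\ge1+\sqrt\beta/2$, then A2 holds.
- A mixture of laws $\mathcal N_d(m,I)$ with $|m|\le\rho$ satisfies A2 when $K\ge1+\rho^2$.

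Both assumptions are preserved by rotations and by independent products, with the same $K$.

### 2.2 FEATURE IMPORTANCE MEASURES

Write $X=S(Z)$ with $Z\sim\gamma$, and put $\eta=f\circ S$. Let $\mathbb V_j$ denote conditional variance given $Z_{-j}$. Under squared loss, the latent and original-feature FDFI scores are

$$\phi_{Z_j}=\mathbb E[\mathbb V_j\eta],\qquad \phi_{X_l}=\sum_{j=1}^d\mathbb E\big[(\mathbb V_j\eta)\,(\partial_jS_l(Z))^2\big].\tag{2}$$

The two conditional measures coincide (Chen et al., 2026, Lemma 2.2):

$$\phi^{\rm LOCO}_{X_l}=\phi^{\rm CPI}_{X_l}=\mathbb E[\mathbb V(f(X)\mid X_{-l})].\tag{3}$$

## 3 DISENTANGLEMENT FROM MOMENTS

### 3.1 THE MOMENT FLOW

The function $\eta$ is the value at $t=0$ of the solution of $\partial_tu+v_t\cdot\nabla u=0$ with $u_1=f$. We solve this equation within polynomials, testing it against polynomials under the law of $U_t$. By (1), the unknown velocity can then be replaced by $X-G$.

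Fix $k\ge2$. Let $\mathbf H=(H_\alpha)_{|\alpha|\le k}$ be the vector of orthonormal Hermite polynomials, and let $t_k=\sqrt k/(1+\sqrt k)$. Define

$$\Gamma(t)=\mathbb E\big[\mathbf H(U_t)\mathbf H(U_t)^\top\big],\qquad \Lambda(t)=\mathbb E\big[\mathbf H(U_t)\,\tfrac{\mathrm d}{\mathrm dt}\mathbf H(U_t)^\top\big].\tag{4}$$

Their entries are polynomials in $t$, determined by the moments of $X$ of order at most $2k$. The matrix $\Gamma(t)$ is positive definite for $t<1$. Solve

$$\Gamma(t)\dot c(t)+\Lambda(t)c(t)=0,\qquad \Gamma(t_k)c(t_k)=\mathbb E[f(X)\mathbf H(U_{t_k})]\tag{5}$$

from $t_k$ down to $0$, and set $W_kf=c(0)^\top\mathbf H$. The degree-one version, started at $t=1$, sends $\beta^\top x$ to $\beta^\top\mathrm{Cov}(X)^{1/2}z$. This is the transformation in Genizi's decomposition of $R^2$.

Put $\varepsilon_k=(\log k)^{3/2}/\sqrt k$.

**Theorem 3.1** (Dimension-free convergence). *Under Assumption A1, $W_k:L_2(\mu)\to L_2(\gamma)$ is a linear contraction, and for every Lipschitz $f$,*

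$$\|W_kf-f\circ S\|_{L_2(\gamma)}\le C\varepsilon_k\,\mathrm{Lip}(f).$$

In particular, if two laws satisfying A1 share their moments up to order $2k$, their flow maps obey $\|e^\top(S-S')\|_{L_2(\gamma)}\le C\varepsilon_k$ for every unit vector $e$. The contraction property also extends the bound to discontinuous $f$: for any Lipschitz $g$, the error is at most $2\|f-g\|_{L_2(\mu)}+C\varepsilon_k\mathrm{Lip}(g)$.

### 3.2 STATISTICAL ESTIMATION AND INFERENCE

Let $P_\tau$ be the Ornstein–Uhlenbeck semigroup, so that $P_\tau H_\alpha=e^{-\tau|\alpha|}H_\alpha$.

---

**Algorithm 1** FDFI from moments

**Require:** $n$ independent observations of $(X,Y)$; degree $k$; the constant $L$.

1. Form (4) and the terminal condition in (5) with the empirical law of $(X,Y)$, using $Y$ in place of $f(X)$. Integrate over $G$ exactly.
2. Solve (5) to obtain $\widehat\eta=\sum_\alpha\widehat c_\alpha H_\alpha$. Repeat with response $X_l$ to obtain $\widehat S_l$, for each $l$.
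3. Set $\widehat\phi_{Z_j}=\sum_{\alpha:\alpha_j>0}\widehat c_\alpha^{\,2}$.
4. With $\tau=\varepsilon_k^{4/3}$ and $\widehat\Omega_j=\min\{L^2,\mathbb V_j(P_\tau\widehat\eta)\}$, set
$$\widehat\phi_{X_l}=\sum_j\int\widehat\Omega_j\,(\partial_jP_\tau\widehat S_l)^2\,\mathrm d\gamma.\tag{6}$$

---

**Theorem 3.2** (Polynomial sample complexity). *There is $C=C(K)$ such that, if $n\ge(d+k)^{Ck}$, the following hold with probability at least $1-n^{-1/4}$.*

*(i) For every law in $\mathcal P_1$,*
$$\|\widehat\eta-\eta\|_{L_2(\gamma)}+\max_l\|\widehat S_l-S_l\|_{L_2(\gamma)}+\max_j\big|\widehat\phi_{Z_j}^{1/2}-\phi_{Z_j}^{1/2}\big|\le C\varepsilon_k.$$

*(ii) For every law in $\mathcal P_2$, also $\max_l|\widehat\phi_{X_l}-\phi_{X_l}|\le C\varepsilon_k^{1/3}$.*

These bounds give simultaneous finite-sample confidence intervals, valid whether or not a score is zero. The estimates can be computed to the stated accuracy in $n(d+k)^{O(k)}$ arithmetic operations (Appendix C.1).

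**Other losses.** Let $g$ be a given $1$-Lipschitz predictor with $|g(0)|\le1$. Squared loss and cross-entropy on the logit scale have the form $\ell(y,u)=\psi(u)-\lambda yu+\chi(y)$, with $\lambda=2$ and $\lambda=1$ respectively. In the general definition of FDFI, $\mathbb V_j\eta$ is replaced by half the conditional expected increase in loss when $Z_j$ is resampled. The terms $\psi$ and $\chi$ cancel, leaving

$$\frac\lambda2\,\mathrm{Cov}(f\circ S,g\circ S\mid Z_{-j})=\frac\lambda2\Big[\mathbb V_j\Big(\frac{f+g}2\circ S\Big)-\mathbb V_j\Big(\frac{f-g}2\circ S\Big)\Big].$$

Running Algorithm 1 on the two responses $(Y\pm g(X))/2$ therefore estimates the latent scores within $C\varepsilon_k$ and the original-feature scores within $C\varepsilon_k^{1/3}$.

## 4 LOWER BOUNDS

In this section $c>0$ and $d_0$ are absolute constants. Estimators may be arbitrary functions of the $n$ observations.

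### 4.1 THE EXPONENT IS NEARLY OPTIMAL

**Theorem 4.1** (Lower bound for FDFI). *Let $d\ge d_0$ and $d\le n\le e^{\sqrt d/20}$, and put $k_n=\log n/\log d$. Every estimator $\widehat\theta$ satisfies*

$$\sup_{\mathbb P\in\mathcal P_2}\mathbb P\big(|\widehat\theta-\phi_{Z_1}^{1/2}|\ge c\,k_n^{-1/2}\big)\ge\tfrac13 .$$

*The same holds with $\phi_{X_1}$ in place of $\phi_{Z_1}$.*

For comparison, take $k=\lfloor k_n/(2C)\rfloor$ in Theorem 3.2, or use the estimate $0$ if this is less than $2$. In this range of $n$, on both $\mathcal P_1$ and $\mathcal P_2$, the minimax error for $\phi_{Z_j}^{1/2}$ is thus of order

$$\sqrt{\log d/\log n},$$

up to a factor $\log^{3/2}(2k_n)$. The lower bound uses the fact that $f$ is unknown. So, up to this factor, estimation with an unknown nonlinear flow is no harder than with features known to be independent Gaussians.

### 4.2 CONDITIONAL IMPORTANCE NEEDS SUPERPOLYNOMIALLY MANY SAMPLES

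**Theorem 4.2** (Lower bound for LOCO and CPI). *Let $d\ge d_0$ and $n\le e^{\sqrt d/20}$. Every estimator $\widehat\theta$ satisfies*

$$\sup_{\mathbb P\in\mathcal P_2}\mathbb P\big(|\widehat\theta-\phi^{\rm LOCO}_{X_1}|\ge c\big)\ge\tfrac13 .$$

*This remains true when the supremum is restricted to laws with $Y=X_1$ and standard normal marginals.*

Here the predictor is known and linear, and the labels carry no extra information. The bound therefore applies to the total number of labeled and unlabeled observations.

## 5 CONCLUSION

Under a Lipschitz velocity condition, FDFI can be learned with polynomially many samples, while LOCO and CPI cannot. The measures answer different scientific questions, so neither replaces the other. But on this class, only the disentangled question can be answered uniformly from a sample of polynomial size.

Several gaps remain. The constants grow exponentially with $K$, and the guarantees concern Algorithm 1, not a trained neural flow. For the original-feature scores, the upper and lower exponents differ, and we do not know whether A1 suffices. We also do not know whether $\sqrt d$ in Theorem 4.2 can be replaced by $d$.

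## REFERENCES

[A] Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.

[B] Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.

L. Ambrosio and D. Trevisan. Well-posedness of Lagrangian flows and continuity equations in metric measure spaces. *Anal. PDE*, 2014.

D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

X. Chen, Y. Guo and J.-H. Du. Flow-disentangled feature importance. *ICLR*, 2026.

S. Chewi, A.-A. Pooladian and M. Zhang. Stability of the Kim–Milman flow map. arXiv:2511.01154, 2025.

S. Chewi, K. Eichinger and A.-A. Pooladian. Near-Lipschitz stability of the Kim–Milman flow map. arXiv:2606.23383, 2026.

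R. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.*, 1989.

J.-H. Du, K. Roeder and L. Wasserman. Disentangled feature importance. arXiv:2507.00260, 2025.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

A. Genizi. Decomposition of $R^2$ in multiple regression with correlated regressors. *Statist. Sinica*, 1993.

Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.

B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse*, 2023.

J. Lei, M. G'Sell, A. Rinaldo, R. Tibshirani and L. Wasserman. Distribution-free predictive inference for regression. *JASA*, 2018.

Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow matching for generative modeling. *ICLR*, 2023.

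X. Liu, C. Gong and Q. Liu. Flow straight and fast. *ICLR*, 2023.

G. Mena, A. Kuchibhotla and L. Wasserman. Statistical properties of rectified flow. arXiv:2511.03193, 2025.

D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. *Geometric Aspects of Functional Analysis*, 2023.

R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.

C. Strobl, A.-L. Boulesteix, T. Kneib, T. Augustin and A. Zeileis. Conditional variable importance for random forests. *BMC Bioinformatics*, 2008.

I. Verdinelli and L. Wasserman. Feature importance: a closer look at Shapley values and LOCO. *Statist. Sci.*, 2024.

M. Williams, I. Kevrekidis and C. Rowley. A data-driven approximation of the Koopman operator. *J. Nonlinear Sci.*, 2015.

K. Yakovlev. Escaping the curse of dimensionality in one-step flow-based generative models. arXiv:2611.15447, 2026.

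# Appendix

**Organization.**

| Appendix | Content |
|---|---|
| A | The flow in Ornstein–Uhlenbeck time |
| B | Proof of Theorem 3.1 |
| C | Proof of Theorem 3.2 |
| D | Proofs of Theorems 4.1 and 4.2 |

**Notation.** We write $\mathrm{Pol}_k$ for the polynomials of degree at most $k$, and $\|\cdot\|_\gamma$ for the $L_2(\gamma)$ norm. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. We use the following standard facts (Bakry et al., 2014).

- If $g_m$ is the degree-$m$ Hermite component of $g$, then $\|\nabla g\|_\gamma^2=\sum m\|g_m\|_\gamma^2$ and $\int\|\nabla^2g\|_F^2\,\mathrm d\gamma=\sum m(m-1)\|g_m\|_\gamma^2$.
- Hypercontractivity: $\|P_sg\|_{L_4(\gamma)}\le\|g\|_\gamma$ when $e^{-s}\le3^{-1/2}$.
- An $\alpha$-strongly log-concave law has Poincaré constant at most $1/\alpha$.
- A centred $M$-Lipschitz function $g$ satisfies $\int e^{\lambda g}\,\mathrm d\gamma\le e^{\lambda^2M^2/2}$.

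## A PROPERTIES OF THE FLOW

### A.1 CHANGE OF TIME

Let $(\xi_s)_{s\ge0}$ be the Ornstein–Uhlenbeck process started at $X$. For $s>0$, let $\mu_s=e^{-V_s}$ be its density, and put

$$\sigma^2=1-e^{-2s},\qquad a=a(s)=e^{-s}/\sigma,\qquad b_s(x)=\nabla V_s(x)-x,\qquad B_s=\nabla b_s.$$

Match $s$ with $t$ through $t/(1-t)=a$, and let $\varrho_t^2=t^2+(1-t)^2$. Then $(X,U_t/\varrho_t)$ has the law of $(X,\xi_s)$.

Let $\mu^{a,\theta}$ be the probability measure proportional to $e^{\theta\cdot y-a^2|y|^2/2}\mu(\mathrm dy)$. The law of $X$ given $\xi_s=x$ is $\mu^{a,\theta}$ with $\theta=a\sqrt{1+a^2}\,x$. If $\bar x$ is its mean, then

$$b_s(x)=a^2x-a\sqrt{1+a^2}\,\bar x,\qquad v_t(\varrho_tx)=\frac{\bar x-\varrho_tx}{1-t}.$$

Since $\mathrm ds/\mathrm dt=-1/(a\varrho_t^2)$, the map $S^s=\Psi_t/\varrho_t$ solves $\partial_sS^s=b_s(S^s)$. Differentiating in $x$ gives

$$B_s(x)=a^2I-a^2(1+a^2)\,\mathrm{Cov}(\mu^{a,\theta})=a\big[(2t-1)I-\varrho_t^2\nabla v_t(\varrho_tx)\big].\tag{7}$$

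Thus A1 implies

$$-\kappa aI\preceq B_s\preceq a^2I,\tag{8}$$

and A2 implies $\|B_s\|_{\rm op}\le\kappa a$. Condition (8) is equivalent to

$$\mathrm{Cov}(\mu^{a,\theta})\preceq\frac{1+\kappa/a}{1+a^2}\,I\qquad\text{for all }a>0,\ \theta\in\mathbb R^d.\tag{9}$$

From $\mathrm ds=-\mathrm da/(a(1+a^2))$ we obtain

$$\int_s^\infty a=\arctan a(s),\quad \int_s^\infty a^2=\tfrac12\log(1+a(s)^2),\quad \int_s^\infty a^3\le a(s),\quad \int_0^\infty\sqrt a<\infty.\tag{10}$$

The next lemma is the usual Lipschitz estimate for heat-flow maps (Kim & Milman, 2012; Mikulincer & Shenfeld, 2023).

**Lemma A.1** (Lipschitz transport). *Let $\mu$ have a finite second moment and satisfy (9). Then $S^s$ sends $\gamma$ to $\mu_s$. The maps $S^s$ and $S^\delta\circ(S^s)^{-1}$, $0<\delta\le s$, are $L$-Lipschitz. As $s\downarrow0$, $S^s$ converges locally uniformly and in $L_2(\gamma)$ to an $L$-Lipschitz map $S$ that sends $\gamma$ to $\mu$.*

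*Proof.* By (7) and (8), $v_t$ is Lipschitz uniformly over $t\in(0,t']$ for each $t'<1$. Also $\mathbb E|v_t(U_t)|^2\le\mathbb E|X-G|^2$, so $v_t(0)$ is bounded there. Hence the flow exists, and uniqueness for the continuity equation gives $\Psi_t(Z)\sim U_t$.

Backward in $s$, the logarithm of the distance between two trajectories grows at rate at most $\kappa a$. The Lipschitz bounds follow from (10), since $S^s\to\mathrm{id}$ as $s\to\infty$.

Finally, $\|\Psi_t-\Psi_{t'}\|_\gamma\le|t-t'|(\mathbb E|X-G|^2)^{1/2}$. This gives convergence in $L_2(\gamma)$, and the common Lipschitz bound makes it locally uniform. $\square$

### A.2 CALCULUS ALONG THE FLOW

Assume A1. Write $\langle\cdot,\cdot\rangle_s$ and $\|\cdot\|_s$ for the inner product and norm of $L_2(\mu_s)$, and $\Pi_s$ for the orthogonal projection onto $\mathrm{Pol}_k$. Define

$$A_s=-\Delta+\nabla V_s\cdot\nabla,\qquad N=-\Delta+x\cdot\nabla,\qquad D=\partial_s+b_s\cdot\nabla=\partial_s+A_s-N.$$

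Then $P_h=e^{-hN}$. For $r\ge s$, let $Q_{s,r}g(x)=\mathbb E[g(\xi_s)\mid\xi_r=x]$, so that $\langle g,P_{r-s}p\rangle_s=\langle Q_{s,r}g,p\rangle_r$.

Call a smooth function *tame* if it and all its derivatives grow at most polynomially in $x$, locally uniformly in time. The following functions are tame at positive times.

- The potential $V_s$. Its derivatives are polynomials in $x$ and in posterior moments of $X$.
- The function $Q_{s,r}g$ for tame $g$, up to $r=s$. It equals $\mathbb E[(g\mu_s)(\zeta)]/\mathbb E[\mu_s(\zeta)]$ with $\zeta=e^{r-s}x+(e^{2(r-s)}-1)^{1/2}G$. Its spatial derivatives are thus polynomials in weighted averages of products of derivatives of $g$ and $V_s$.
- The flow between positive times, by the variational equations and (8).

In the first two cases a sub-Gaussian law is reweighted by a bounded function whose integral is at least $e^{-O(1+|x|^2)}$, so the resulting moments grow polynomially in $|x|$. Tameness justifies the differentiations and integrations by parts below. Its constants do not enter our estimates.

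For tame $p,q$, we have $\langle A_sp,q\rangle_s=\langle\nabla p,\nabla q\rangle_s$ and $D\nabla p=\nabla Dp-B_s\nabla p$. Differentiating along trajectories gives

$$\frac{\mathrm d}{\mathrm ds}\langle p,q\rangle_s=\langle Dp,q\rangle_s+\langle p,Dq\rangle_s,\tag{11}$$

$$\frac{\mathrm d}{\mathrm ds}\langle\nabla p,\nabla q\rangle_s=\langle Dp,A_sq\rangle_s+\langle A_sp,Dq\rangle_s-2\langle\nabla p,B_s\nabla q\rangle_s.\tag{12}$$

For $g_r=Q_{s,r}g$ and $p_r=P_{s'-r}p$, the forward and backward Kolmogorov equations read

$$Dg_r=-A_rg_r,\qquad Dp_r=A_rp_r.\tag{13}$$

### A.3 FUNCTIONS ORTHOGONAL TO POLYNOMIALS

Put $L_s=e^{\kappa\arctan a(s)}\le L$. The origin of the next argument is described in Section 1.2.

**Lemma A.2** (Gap above low degrees). *Let $s>0$ and $m\ge1$. If $g$ is tame and orthogonal to $\mathrm{Pol}_{m-1}$ in $L_2(\mu_s)$, then*

$$\|\nabla g\|_s^2\ge mL_s^{-2}\|g\|_s^2,\qquad \|Q_{s,s+h}g\|_{s+h}\le e^{-mh/L^2}\|g\|_s.$$

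*Proof.* Assume $g\ne0$. Then $g_r=Q_{s,r}g\ne0$, because Gaussian convolution is injective. Let $\lambda_r=\|\nabla g_r\|_r^2/\|g_r\|_r^2$.

**Part 1: A lower bound on $\|g_r\|_r$.** By (11)–(13), $(\log\|g_r\|_r)'=-\lambda_r$ and

$$\lambda_r'=2\lambda_r^2-\frac{2\|A_rg_r\|_r^2+2\langle\nabla g_r,B_r\nabla g_r\rangle_r}{\|g_r\|_r^2}\le2\kappa a(r)\lambda_r.$$

The inequality uses Cauchy–Schwarz and (8). Hence $\lambda_r\le L_s^2\lambda_s$, and $\|g_r\|_r\ge\|g\|_se^{-L_s^2\lambda_s(r-s)}$.

**Part 2: Decay at large noise.** Let $\rho=e^{-(r-s)}$, and consider the Mehler kernel

$$M_\rho(x,y)=\sum_\alpha\rho^{|\alpha|}H_\alpha(x)H_\alpha(y)=(1-\rho^2)^{-d/2}\exp\frac{2\rho\,x\cdot y-\rho^2|x|^2-\rho^2|y|^2}{2(1-\rho^2)}.$$

Put $F_\rho=\int M_\rho(\cdot,y)g(y)\,\mu_s(\mathrm dy)$ and $E_\rho=\int M_\rho(\cdot,y)\,\mu_s(\mathrm dy)$. Then

$$\|g_r\|_r^2=\int F_\rho^2/E_\rho\,\mathrm d\gamma\le\|F_\rho\|_{L_4(\gamma)}^2\|1/E_\rho\|_\gamma.$$

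Jensen's inequality gives $E_\rho\ge\exp\int\log M_\rho(\cdot,y)\,\mu_s(\mathrm dy)$, so $\|1/E_\rho\|_\gamma$ stays bounded as $\rho\to0$.

We have $\|M_\rho(\cdot,y)\|_\gamma^2=M_{\rho^2}(y,y)$, and $\mu_s$ is sub-Gaussian. Therefore $F_{\rho_0}\in L_2(\gamma)$ for some $\rho_0>0$. Its Hermite coefficients $\rho_0^{|\alpha|}\langle g,H_\alpha\rangle_s$ vanish for $|\alpha|<m$. Hypercontractivity now gives $\|F_\rho\|_{L_4(\gamma)}\le\|F_{\sqrt3\rho}\|_\gamma=O(\rho^m)$. Thus $\|g_r\|_r=O(e^{-mr})$, with an implied constant that may depend on $g$ and $\mu_s$.

**Part 3: Conclusion.** Comparing the exponents in Parts 1 and 2 yields $L_s^2\lambda_s\ge m$. Since $P_h$ preserves $\mathrm{Pol}_{m-1}$, each $g_r$ is orthogonal to $\mathrm{Pol}_{m-1}$ in $L_2(\mu_r)$. So $\lambda_r\ge m/L^2$ for all $r\ge s$, which gives the second claim. $\square$

## B CONVERGENCE OF THE MOMENT FLOW

### B.1 POLYNOMIAL PATHS

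The time $t_k$ corresponds to $s_0=\frac12\log(1+1/k)$, where $a(s_0)=\sqrt k$. Let $c(t)$ be any solution of $\Gamma\dot c+\Lambda c=0$, and call $w_s(x)=c(t)^\top\mathbf H(\varrho_tx)$, $s\ge s_0$, a *polynomial path*. By (1),

$$\Gamma\dot c+\Lambda c=\mathbb E\big[\mathbf H(U_t)\,\{(\partial_t+v_t\cdot\nabla)(c^\top\mathbf H)\}(U_t)\big].$$

So the differential equation says exactly that $\Pi_sDw_s=0$. By (11), the inner product of two polynomial paths is constant in $s$.

Each $q\in\mathrm{Pol}_k$ is the endpoint $w_\infty=c(0)^\top\mathbf H$ of a unique path, and $\|w_s\|_s=\|q\|_\gamma$. Pairing this path with the one defined by (5) gives

$$\langle W_kf,q\rangle_\gamma=\mathbb E[f(X)\,w_{s_0}(\xi_{s_0})].\tag{14}$$

In particular, $W_k$ is a contraction.

**Lemma B.1** (Residual of a polynomial path). *If $\|w_s\|_s=1$, then*
$$\|Dw_s\|_s\le k^{3/2}\big(a^2+2a+2\sqrt{\kappa a}\big).$$

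*Proof.* Since $(\partial_s-N)w_s\in\mathrm{Pol}_k$ and $\Pi_sDw_s=0$, we have $Dw_s=(I-\Pi_s)A_sw_s$.

Let $1\le m\le k$, and let $p\in\mathrm{Pol}_m$ have unit norm and be orthogonal to $\mathrm{Pol}_{m-1}$ in $L_2(\mu_s)$. The law $\mu_s$ is a mixture of Gaussians with covariance $\sigma^2I$. Hermite expansion in each component gives

$$\|\nabla p\|_s^2\le m\sigma^{-2},\qquad \int\|\nabla^2p\|_F^2\,\mathrm d\mu_s\le m(m-1)\sigma^{-4}.$$

By (8), $\nabla^2V_s\preceq(1+a^2)I=\sigma^{-2}I$. Bochner's identity then yields

$$\|A_sp\|_s^2=\int\big(\|\nabla^2p\|_F^2+\nabla p^\top\nabla^2V_s\nabla p\big)\,\mathrm d\mu_s\le m^2(1+a^2)^2.$$

Lemma A.2 gives $\langle A_sp,p\rangle_s\ge mL_s^{-2}$. Since $L_s^{-4}\ge1-4\kappa a$,

$$\|(I-\Pi_s)A_sp\|_s^2\le\|A_sp\|_s^2-\langle A_sp,p\rangle_s^2\le m^2(a^4+2a^2+4\kappa a).$$

Decompose $w_s$ orthogonally by degree, and apply the triangle and Cauchy–Schwarz inequalities. $\square$

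This bound grows with $k$, but it is integrable in $s$. We will pair it with an approximation error that is exponentially small.

### B.2 SMOOTHING A TRANSPORTED FUNCTION

**Lemma B.2** (Smoothing). *Let $(u_s)_{s\ge\delta}$, $\delta>0$, be tame, with $Du_s=0$ and $|\nabla u_s|\le L$. For $h>0$ put $\widetilde u_s=P_hu_{s+h}$. Then:*

*(i) $\|\widetilde u_s-u_s\|_s\le L\sqrt h$ and $\|Q_{s,s+h}u_s-u_{s+h}\|_{s+h}\le L\sqrt h$;*

*(ii) $\|(I-\Pi_s)\widetilde u_s\|_s\le L^2e^{-kh/L^2}$;*

*(iii) $\|D\widetilde u_s\|_s\le L\sqrt{2h}\,(\kappa a+a^2)$.*

*Proof.* For $r\in[s,s+h]$ put $p_r=P_{s+h-r}u_{s+h}$. Note that $|\nabla p_r|\le L$.

(i) By (11) and (13),

$$-\frac{\mathrm d}{\mathrm dr}\|p_r-u_r\|_r^2=2\langle\nabla u_r-\nabla p_r,\nabla p_r\rangle_r\le\tfrac12\|\nabla u_r\|_r^2\le L^2.$$

Integrate, using $p_{s+h}=u_{s+h}$. The same computation bounds $\frac{\mathrm d}{\mathrm dr}\|Q_{s,r}u_s-u_r\|_r^2$ by $L^2$.

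(ii) Let $g=(I-\Pi_s)\widetilde u_s$, and let $\bar u$ be the $\mu_{s+h}$-mean of $u_{s+h}$. Then

$$\|g\|_s^2=\langle Q_{s,s+h}g,\;u_{s+h}-\bar u\rangle_{s+h}.$$

Apply Lemma A.2 to $g$ with $m=k+1$, and to $u_{s+h}-\bar u$ with $m=1$.

(iii) We have $\partial_su_s=(N-A_s)u_s$, and $N$ commutes with $P_h$. Hence

$$D\widetilde u_s=A_sP_hu_{s+h}-P_hA_{s+h}u_{s+h}.$$

For tame $g$ put $g_r=Q_{s,r}g$. Then

$$\langle g,D\widetilde u_s\rangle_s=\langle\nabla g_s,\nabla p_s\rangle_s-\langle\nabla g_{s+h},\nabla p_{s+h}\rangle_{s+h}=2\int_s^{s+h}\langle\nabla g_r,B_r\nabla p_r\rangle_r\,\mathrm dr,$$

because the first two terms in (12) cancel by (13). Equations (11) and (13) also give $2\int_s^{s+h}\|\nabla g_r\|_r^2\,\mathrm dr\le\|g\|_s^2$. Since $a$ is decreasing, $\|B_r\|_{\rm op}\le\kappa a(s)+a(s)^2$. Apply Cauchy–Schwarz and take $g=D\widetilde u_s$. $\square$

### B.3 PROOF OF THEOREM 3.1

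By scaling, mollification and the contraction property, we may assume that $f$ is tame and $1$-Lipschitz. Fix $\delta\in(0,s_0)$ and let $u_s=f\circ S^\delta\circ(S^s)^{-1}$ for $s\ge\delta$. By Lemma A.1, this function satisfies the hypotheses of Lemma B.2. Take $h=2L^2(\log k)/k$, so that $e^{-kh/L^2}=k^{-2}$.

Let $q\in\mathrm{Pol}_k$ with $\|q\|_\gamma=1$, and let $w$ be the polynomial path ending at $q$. Since $\Pi_sDw_s=0$,

$$\frac{\mathrm d}{\mathrm ds}\langle\widetilde u_s,w_s\rangle_s=\langle D\widetilde u_s,w_s\rangle_s+\langle(I-\Pi_s)\widetilde u_s,Dw_s\rangle_s.$$

By Lemmas B.1 and B.2, the absolute value of this derivative is at most $C(\sqrt h+k^{-1/2})(\sqrt a+a+a^2)$. By (10), its integral over $[s_0,\infty)$ is at most $C\varepsilon_k$. Using Lemma B.2(i) at both ends, we obtain

$$|\langle u_s,w_s\rangle_s-\langle u_{s_0},w_{s_0}\rangle_{s_0}|\le C\varepsilon_k\qquad(s\ge s_0).$$

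As $s\to\infty$, dominated convergence gives

$$\langle u_s,w_s\rangle_s=\langle f\circ S^\delta,w_s\circ S^s\rangle_\gamma\to\langle f\circ S^\delta,q\rangle_\gamma.$$

At the other end, $u_\delta=f$, so Lemma B.2(i) gives $\|u_{s_0}-Q_{\delta,s_0}f\|_{s_0}\le L\sqrt{s_0}\le Lk^{-1/2}$. Therefore

$$\big|\langle f\circ S^\delta,q\rangle_\gamma-\mathbb E[f(\xi_\delta)\,w_{s_0}(\xi_{s_0})]\big|\le C\varepsilon_k.$$

Let $\delta\downarrow0$ and use (14). This shows that the projection of $f\circ S-W_kf$ onto $\mathrm{Pol}_k$ has norm at most $C\varepsilon_k$. The remaining component is the Hermite tail of the $L$-Lipschitz function $f\circ S$, which has norm at most $L/\sqrt{k+1}$. $\square$

## C STATISTICAL THEORY

### C.1 PROOF OF THEOREM 3.2(i)

Put $R=(d+k)^k$, which bounds the length of $\mathbf H$. The $d+1$ responses $Y,X_1,\dots,X_d$ all satisfy A3.

**Part 1: Bounds on the coefficients.** The Hermite recurrence gives $|H_\alpha(u)|\le(1+|u|)^k$ and $|\nabla H_\alpha(u)|\le\sqrt k(1+|u|)^k$. Since $X$ is a centred $L$-Lipschitz image of $Z$, we have $\mathbb E|X|^2\le L^2d$ and $(\mathbb E|X|^p)^{1/p}\le C\sqrt{d+p}$. So each integrand in (4) and (5), with any of the responses in place of $f(X)$, has second moment at most $R^C$.

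Next we show that $\Gamma(t)\succeq R^{-C}I$ for $t\le t_k$. Fix $q\in\mathrm{Pol}_k$ and $|x|\le2L\sqrt d$, and put $p(z)=q(tx+(1-t)z)$. Then

$$|q(z)|=\Big|p\Big(\frac{z-tx}{1-t}\Big)\Big|\le\sqrt R\,\|p\|_\gamma\big(1+(1+\sqrt k)(|z|+|x|)\big)^k.$$

Thus $\|q\|_\gamma\le R^C\|p\|_\gamma$. As $\mathbb P(|X|\le2L\sqrt d)\ge3/4$, the claim follows.

**Part 2: Sampling error.** For each response, let $y$ be the right side of the terminal condition in (5), and let $\widehat y$ be its empirical version. Define

$$\mathcal E=\int_0^{t_k}\|\widehat\Lambda-\Lambda\|_F\,\mathrm dt+\sum_{\text{responses}}|\widehat y-y|.$$

Part 1 gives $\mathbb E\mathcal E\le R^Cn^{-1/2}$. With probability at least $1-n^{-1/4}$, therefore, $\mathcal E\le R^Cn^{-1/4}$. We work on this event.

Both the population and the empirical matrices satisfy $\dot\Gamma=\Lambda+\Lambda^\top$ and $\Gamma(0)=I$. Hence $\sup_{t\le t_k}\|\widehat\Gamma-\Gamma\|_F\le2\mathcal E$. If the constant in the sample size condition is large enough, then $\widehat\Gamma\succeq\Gamma/2$.

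**Part 3: Stability.** The quantity $\widehat c^\top\widehat\Gamma\widehat c$ is conserved, so $|\widehat c(t)|\le R^C$. Let $e(t)$ solve $\Gamma\dot e+\Lambda e=0$ with $|e(0)|=1$. Conservation likewise gives $|e|+|\dot e|\le R^C$. The quantity $e^\top\Gamma c$ is constant, while

$$\frac{\mathrm d}{\mathrm dt}\big(e^\top\widehat\Gamma\widehat c\big)=\widehat c^\top\big[(\widehat\Gamma-\Gamma)\dot e+(\widehat\Lambda-\Lambda)e\big].$$

Integrating over $[0,t_k]$ gives $|e(0)^\top(\widehat c(0)-c(0))|\le R^C\mathcal E$. This is at most $k^{-1/2}$ when $n$ exceeds a large enough power of $R$.

Theorem 3.1 now gives the bounds on $\widehat\eta$ and $\widehat S_l$. Finally, $\phi_{Z_j}^{1/2}$ and $\widehat\phi_{Z_j}^{1/2}$ are the norms of the same orthogonal projection of $\eta$ and $\widehat\eta$. They therefore differ by at most $\|\widehat\eta-\eta\|_\gamma$. $\square$

**Computation.** Forming the empirical coefficients takes $nR^C$ operations. Their entries have degree at most $2k$ in $t$. On the event above, Markov's polynomial inequality therefore bounds $\widehat\Gamma^{-1}\widehat\Lambda$ and its derivative by $R^C$. The exact evolution preserves the $\widehat\Gamma$-norm, so Euler's method with $R^{C'}$ steps reaches accuracy $1/k$. The Gaussian integrals in (6) have integrands with variance at most $R^C$, and can be evaluated by Monte Carlo.

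### C.2 REGULARITY OF THE ATTRIBUTION WEIGHTS

**Lemma C.1** (Jacobian). *Under A2, $\|\nabla(S_l-P_\tau S_l)\|_\gamma\le C\tau^{1/4}$ for all $l$ and $0<\tau\le2$.*

*Proof.* **Part 1: Third derivatives of $V_s$.** Fix $a$ and $\theta$, and let $\nu$ be the law of $\sqrt{1+a^2}\,X$ under $\mu^{a,\theta}$. Tilting $\nu$ with parameter $a'$ amounts to tilting $\mu$ with a parameter $a''\ge a'$, where $1+a''^2=(1+a^2)(1+a'^2)$. So $\nu$ also satisfies (9). By Lemma A.1, its Poincaré constant is at most $L^2$.

Let $\zeta$ be a centred sample from $\nu$. We bound its third moments as in Eldan (2013). For a unit vector $e$ and a symmetric matrix $M$,

$$|\mathbb E[(e\cdot\zeta)\,\zeta^\top M\zeta]|\le L\,\mathbb V(\zeta^\top M\zeta)^{1/2}\le2L^2(\mathbb E|M\zeta|^2)^{1/2}\le2L^3\|M\|_F.$$

Differentiating (7) gives $\partial_eB_s=-a^3\mathbb E[(e\cdot\zeta)\zeta\zeta^\top]$. Hence $\|\partial_eB_s\|_F\le2L^3a^3$.

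**Part 2: The stopped flow.** Let $u_s=S_l^\delta\circ(S^s)^{-1}$ for $s\ge\delta$. Then $Du_s=0$, $|\nabla u_s|\le L$ and $\nabla^2u_\delta=0$. Differentiating twice,

$$D\nabla^2u=-B\,\nabla^2u-\nabla^2u\,B-\sum_i(\partial_iu)\,\partial_iB.$$

Grönwall's inequality and (10) give $\|\nabla^2u_s\|_F\le2L^6a(\delta)$ everywhere. As $s\to\infty$, $u_s\to S_l^\delta$ locally uniformly. The same bound therefore holds for the weak Hessian of $S_l^\delta$.

Under A2, the map $\partial_sS^s=b_s\circ S^s$ is $\kappa La$-Lipschitz. Thus

$$\mathrm{Lip}(S-S^\delta)\le\kappa L\int_0^\delta a\le\frac{\kappa L}{a(\delta)}.$$

**Part 3: Interpolation.** By Hermite expansion, $\|\nabla(g-P_\tau g)\|_\gamma^2$ is at most $\|\nabla g\|_\gamma^2$. It is also at most $\tau\int(|\nabla g|^2+\|\nabla^2g\|_F^2)\,\mathrm d\gamma$. Apply the first bound to $S_l-S_l^\delta$ and the second to $S_l^\delta$. Choosing $a(\delta)=\tau^{-1/4}$ finishes the proof. $\square$

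**Lemma C.2** (Conditional variances). *If $g$ is $M$-Lipschitz, then $\sum_j\mathbb E[(\mathbb V_jg)^2]\le8M^2\|g\|_\gamma^2$.*

*Proof.* Let $g'$ be the value of $g$ after $Z_j$ is resampled. Since $(x-y)^2\le2\big|x|x|-y|y|\big|$,

$$\mathbb V_jg=\tfrac12\mathbb E[(g-g')^2\mid Z_{-j}]\le\mathbb E\big[\,\big|g|g|-g'|g'|\big|\ \big|\ Z_{-j}\big].$$

Jensen's inequality and the one-dimensional Poincaré inequality give

$$(\mathbb V_jg)^2\le2\mathbb V_j(g|g|)\le8\,\mathbb E[g^2(\partial_jg)^2\mid Z_{-j}].$$

Take expectations and sum over $j$. $\square$

### C.3 PROOF OF THEOREM 3.2(ii)

We work on the event from Appendix C.1, and expectations below are over $Z$. Note that $\tau\le2$. Put $\Omega_j=\mathbb V_j\eta$. Both $\Omega_j$ and $\widehat\Omega_j$ lie in $[0,L^2]$, and $|\nabla S_l|\le L$. Hence

$$|\widehat\phi_{X_l}-\phi_{X_l}|\le L^2\sum_j\mathbb E\big|(\partial_jP_\tau\widehat S_l)^2-(\partial_jS_l)^2\big|+L^2\,\mathbb E\max_j|\widehat\Omega_j-\Omega_j|.\tag{15}$$

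Since $\|\nabla P_\tau g\|_\gamma\le\tau^{-1/2}\|g\|_\gamma$, part (i) and Lemma C.1 give

$$\|\nabla(P_\tau\widehat S_l-S_l)\|_\gamma\le C(\varepsilon_k\tau^{-1/2}+\tau^{1/4})\le C\varepsilon_k^{1/3}.$$

By Cauchy–Schwarz, the first term in (15) is at most $C\varepsilon_k^{1/3}$.

For the second term, put $g_1=P_\tau(\widehat\eta-\eta)$ and $g_2=\eta-P_\tau\eta$. Conditional standard deviation is a seminorm, so

$$|\widehat\Omega_j-\Omega_j|\le2L\big[(\mathbb V_jg_1)^{1/2}+(\mathbb V_jg_2)^{1/2}\big].$$

The Poincaré inequality in each coordinate gives

$$\mathbb E\max_j(\mathbb V_jg_1)^{1/2}\le\|\nabla g_1\|_\gamma\le C\varepsilon_k\tau^{-1/2}.$$

The function $g_2$ is $2L$-Lipschitz, and $\|g_2\|_\gamma^2\le\tau L^2$. By Lemma C.2,

$$\mathbb E\max_j(\mathbb V_jg_2)^{1/2}\le\Big(\sum_j\mathbb E[(\mathbb V_jg_2)^2]\Big)^{1/4}\le C\tau^{1/4}.$$

Both bounds are at most $C\varepsilon_k^{1/3}$. $\square$

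## D PROOFS OF THE LOWER BOUNDS

Both proofs use Le Cam's method, with $o(1)$ referring to $d\to\infty$. We construct a null law and a random alternative, all in $\mathcal P_2$, with two properties:

- With probability $1-o(1)$, the parameter under the alternative differs from its null value by at least $2\delta$.
- The law of the $n$ observations, averaged over the alternative, is within $o(1)$ of the null law in total variation.

Every estimator then errs by at least $\delta$, with probability at least $1/2-o(1)$, under one of these laws.

### D.1 PROOF OF THEOREM 4.1

Take $\mu=\gamma$ and $Y\in\{-1,1\}$. Then $\|\nabla v_t\|_{\rm op}=|2t-1|/\varrho_t^2\le1$ and $S=\mathrm{id}$, so $\phi_{X_1}=\phi_{Z_1}$. The null is $f=0$.

**Part 1: The alternatives.** Let $k=\lceil8k_n\rceil$. For large $d$ we have $k\le\sqrt d/2$. Choose $k$ disjoint groups of coordinates in $\{2,\dots,d\}$, each of size $b\ge\sqrt d$. There are $M=b^k\ge n^4$ monomials $x^J$ that use exactly one coordinate from each group. For a standard Gaussian vector $\zeta\in\mathbb R^M$, define

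$$F_\zeta=M^{-1/2}\sum_J\zeta_Jx^J,\qquad g_\zeta=P_{1/k}(\sin F_\zeta),\qquad f_\zeta=\frac{\sin x_1}{2\sqrt k}\,g_\zeta.$$

Gaussian integration by parts gives $|\nabla P_sg|\le a(s)\|g\|_\infty$, so $|\nabla g_\zeta|\le\sqrt{k/2}$. Hence $f_\zeta$ is $1$-Lipschitz and $|f_\zeta|\le1/2$. The maps $\zeta\mapsto g_\zeta$ and $\zeta\mapsto f_\zeta$ are odd and $M^{-1/2}$-Lipschitz into $L_2(\gamma)$.

**Part 2: Separation.** For fixed $x$, the variable $F_\zeta(x)$ is centred Gaussian. Its variance $\varsigma(x)$ is the product, over the groups, of the average squared coordinate. Under $\gamma$ we have $\mathbb E\varsigma=1$ and $\mathbb E\varsigma^2=(1+2/b)^k\le e^2$. Since $P_{1/k}F_\zeta=e^{-1}F_\zeta$, Jensen's inequality under the measure $\varsigma\,\mathrm d\gamma$ gives

$$\mathbb E\langle g_\zeta,F_\zeta\rangle_\gamma=e^{-1}\,\mathbb E[\varsigma e^{-\varsigma/2}]\ge e^{-1-e^2/2}.$$

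As $\mathbb E\|F_\zeta\|_\gamma^2=1$, it follows that $\mathbb E\|g_\zeta\|_\gamma^2\ge e^{-2-e^2}$. Also $\mathbb V(\|g_\zeta\|_\gamma)\le1/M$. So, with probability $1-o(1)$,

$$\phi_{Z_1}^{1/2}=\|f_\zeta\|_\gamma\ge c/\sqrt k.$$

**Part 3: Indistinguishability.** Let $\zeta'$ be an independent copy of $\zeta$. The $\chi^2$ divergence of the mixture from the null satisfies

$$1+\chi^2=\mathbb E\big(1+\langle f_\zeta,f_{\zeta'}\rangle_\gamma\big)^n\le\mathbb E\,e^{n\langle f_\zeta,f_{\zeta'}\rangle_\gamma}\le e^{n^2/(2M)}=1+o(1).$$

The last inequality is Gaussian concentration in $\zeta$ for fixed $\zeta'$. $\square$

### D.2 PROOF OF THEOREM 4.2

Let $Y=X_1$. The null is $\mu=\gamma$, for which $\phi^{\rm LOCO}_{X_1}=1$. Put $m=\lfloor\sqrt d\rfloor-1$ and $\beta=\sqrt m$. From the coordinates other than $x_1$, form $m$ disjoint blocks $(y_i,w_i)\in\mathbb R\times\mathbb R^m$.

**Part 1: Random sign functions.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^m$. For $w\in\mathbb R^m$, let $\mathcal R_w\subset\mathbb R^m\times\mathbb R_+$ be the region under the graph of $\varphi(\cdot-w)$. It has volume one. Take a unit-rate Poisson process of points arriving over time in $\mathbb R^m\times\mathbb R_+$, and give each point an independent fair sign. Let $\mathsf h(w)$ be the first point to fall in $\mathcal R_w$, and let $\mathsf s(w)$ be its sign.

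Write $J=\mathrm{vol}(\mathcal R_w\cap\mathcal R_{w'})=\mathbb P(|\mathcal N(0,1)|>|w-w'|/2)$. Then $\mathbb P(\mathsf h(w)=\mathsf h(w'))=J/(2-J)$, which lies in $[J/2,J]$. Therefore

$$\frac12\Big(1-\frac{|w-w'|}{\sqrt{2\pi}}\Big)\le\mathbb P\big(\mathsf h(w)=\mathsf h(w')\big)\le e^{-|w-w'|^2/8}.\tag{16}$$

Take independent copies $(\mathsf h_i,\mathsf s_i)$, $i\le m$. With $G'\sim\mathcal N_m(0,I)$, define

$$\psi_i(w)=\mathbb E_{G'}\,\mathsf s_i(w+G'/\beta),\qquad q_i(y,w)=\sin(\beta y)\,\psi_i(w).$$

Differentiating the Gaussian kernel gives $|\psi_i|\le1$, $|\nabla\psi_i|\le\beta$ and $\|\nabla^2\psi_i\|_{\rm op}\le2\beta^2$. For a small absolute constant $\epsilon\le1/2$, let the alternative have density

$$p(x)=\prod_{i=1}^m\Big(1+\frac\epsilon\beta\sin(x_1)\,q_i(y_i,w_i)\Big)$$

with respect to $\gamma$. Each $q_i$ has Gaussian mean zero. So $X_1\sim\mathcal N(0,1)$, and the blocks are independent given $X_1$. Each block is marginally standard Gaussian, because $\mathbb E\sin X_1=0$.

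**Part 2: Every alternative satisfies A2.** Constants in this part are absolute. Fix $s>0$, and let a bar denote convolution with $\mathcal N(0,\sigma^2I)$. Since $(\mathrm d\mu_s/\mathrm d\gamma)(x)=\bar p(e^{-s}x)$,

$$B_s(x)=-e^{-2s}(\nabla^2\log\bar p)(e^{-s}x).$$

The convolution factorizes over the blocks. With $g\sim\mathcal N(0,1)$, this gives

$$\bar p(x)=\mathbb E_g\,e^{F(x+\sigma ge_1)},\qquad F(x)=\sum_i\log\Big(1+\frac\epsilon\beta\sin(x_1)\,\bar q_i(y_i,w_i)\Big).$$

Put $\vartheta=e^{-\beta^2\sigma^2/2}$. Then $\bar q_i=\vartheta\sin(\beta y)\bar\psi_i$, so

$$|\bar q_i|\le\vartheta,\qquad|\nabla\bar q_i|\le C\beta\vartheta,\qquad\|\nabla^2\bar q_i\|_{\rm op}\le C\beta^2\vartheta.$$

The Hessian of $F$ has three kinds of nonzero entries:

- Its $(1,1)$ entry has absolute value at most $Cm\epsilon\vartheta/\beta=C\epsilon\beta\vartheta$.
- The rest of its first row, and of its first column, consists of $m$ pieces of norm at most $C\epsilon\vartheta$. Its total norm is at most $C\epsilon\beta\vartheta$.
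- The remainder is block diagonal, with operator norm at most $C\epsilon\beta\vartheta$.

Since $\beta\vartheta\le1/\sigma$, we have $\|\nabla^2F\|_{\rm op}\le\Theta:=C\epsilon/\sigma$. For small $\epsilon$, $\sigma^2\Theta\le1/2$. The law $\pi(\mathrm dg)\propto e^{F(x+\sigma ge_1)-g^2/2}\,\mathrm dg$ is then $\frac12$-strongly log-concave. Its Poincaré inequality gives

$$\|\nabla^2\log\bar p\|_{\rm op}=\|\mathbb E_\pi\nabla^2F+\mathrm{Cov}_\pi(\nabla F)\|_{\rm op}\le\Theta+2\sigma^2\Theta^2\le2\Theta.$$

Thus $\|B_s\|_{\rm op}\le a/2$ for small $\epsilon$. By (7), $\|\nabla v_t\|_{\rm op}\le(|2t-1|+\tfrac12)/\varrho_t^2\le2\le K$.

**Part 3: Separation.** Put $T=\beta^{-1}\sum_iq_i$, a function of $X_{-1}$, and $\bar Q=m^{-1}\sum_i\|q_i\|_\gamma^2$. Under the alternative,

$$\mathbb E[T\mid X_1]=\epsilon\bar Q\sin X_1,\qquad\mathbb V(T\mid X_1)\le1.$$

So $\mathbb E[X_1T]=\epsilon\bar Qe^{-1/2}$ and $\mathbb ET^2\le2$. Regressing $X_1$ on $T$ shows that

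$$\phi^{\rm LOCO}_{X_1}\le1-\frac{\epsilon^2\bar Q^2}{2e}.$$

Let $G''$ be an independent copy of $G'$. Since $\mathbb E|G'-G''|/\beta\le\sqrt2$, the lower bound in (16) gives, for every $w$,

$$\mathbb E\,\psi_i(w)^2=\mathbb P\big(\mathsf h_i(w+G'/\beta)=\mathsf h_i(w+G''/\beta)\big)\ge\tfrac12(1-\pi^{-1/2})>\tfrac15.$$

The Gaussian mean of $\sin^2(\beta y)$ is $(1-e^{-2m})/2>2/5$. The variables $\|q_i\|_\gamma^2\in[0,1]$ are thus independent with mean above $2/25$. Hence $\bar Q\ge1/20$ with probability $1-o(1)$.

**Part 4: Indistinguishability.** Enlarge each observation by vectors $g_1,\dots,g_m\in\mathbb R^m$. Under the null they are independent standard Gaussians. Under the alternative, the enlarged observation has density

$$\prod_i\Big(1+\frac\epsilon\beta\sin(x_1)\sin(\beta y_i)\,\mathsf s_i(w_i+g_i/\beta)\Big)$$

with respect to the null. Integrating out the $g_i$ recovers $p$. Also reveal the Poisson processes, but not their signs; under the null they are independent of the data. These additions cannot decrease the total variation distance.

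Suppose that, for each $i$, the $n$ points $\mathsf h_i(w_i+g_i/\beta)$ selected by the observations are distinct. Then all signs in the likelihood are independent, and the likelihood ratio averaged over the signs is exactly one. The total variation distance is therefore at most the null probability that two selected points coincide.

Under the null, the values of $w_i+g_i/\beta$ in two observations differ by a vector with law $\mathcal N_m(0,2(1+1/m)I)$. By the upper bound in (16) and a union bound, a coincidence has probability at most

$$mn^2(3/2)^{-m/2}\le m\exp\big(\sqrt d/10-m/5\big)=o(1).$$

Together with Part 3, this proves the theorem. $\square$
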